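\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemmaA}{Lemma}
\renewcommand{\thelemmaA}{A.\arabic{lemmaA}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}

\begin{document}
\title{Push-sum on random graphs with fading links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the push-sum algorithm computes the average on a random directed network of $n$ nodes whose links are independent and have probabilities that decay as powers of time, each link having its own exponent. The algorithm converges almost surely from every starting time if and only if each of $n-1$ reduced networks, obtained from the exponents by a min-plus recursion, is strongly connected. The first of these conditions is the directed infinite flow property. It implies the others when the exponents are symmetric, but in general it is insufficient even when combined with ergodicity. The same recursion gives the exact exponent of the consensus time when the link probabilities are powers of a small constant.
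\end{abstract}

\section{Introduction}

The push-sum algorithm of Kempe, Dobra and Gehrke~\cite{KDG} computes an average over a directed network as the ratio of two linear iterations, one carrying the data and the other an auxiliary weight. It converges on deterministic sequences of graphs that are strongly connected over windows of bounded length~\cite{NO}, or of slowly growing length~\cite{OPS}. For stationary random sequences, convergence was proved in~\cite{BBTTV} and the almost sure rate was identified with a gap between Lyapunov exponents in~\cite{GG}. Recent extensions and computable bounds, also in the stationary setting, appear in~\cite{GS,GK}.

Rezaienia, Gharesifard, Linder and Touri~\cite{RGLT} studied non-stationary random sequences. They prove convergence under three hypotheses: the \emph{directed infinite flow property}, a divergence condition on the lengths of the connectivity windows, and the requirement that all auxiliary weights exceed a fixed constant infinitely often. They verify these for independent links under a connectivity assumption, provided that every nonzero link probability is bounded below by a constant.

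This paper asks what happens when that lower bound is removed and the links fade at different speeds. Two existing theories suggest answers. For ordinary consensus dynamics, an infinite flow condition is necessary and sufficient in several independent models~\cite{TN,SAJ}. On the other hand, the expected push-sum matrices define a Markov chain with rare transitions, whose behavior is known from the work of Freidlin and Wentzell~\cite{FW} and from the theory of simulated annealing~\cite{T,C}. Neither theory gives the right answer for push-sum. We exhibit a three-node network, with link probabilities of orders $1$ and $t^{-\alpha}$, that has directed infinite flow, is ergodic, and has convergent mean dynamics for every $\alpha<1$. Push-sum converges on it precisely when $\alpha\le 2/3$.

The reason is that the weight of a poorly supplied node can decay like $\exp(-t^\gamma)$. An equally small amount of mass can then correct the estimate of that node, and whether such an amount ever arrives depends on coincidences among the link times that the mean dynamics does not record. Our main result, Theorem~\ref{thm:main}, turns this competition into a necessary and sufficient condition for every directed graph and all power-law link probabilities, including the critical case. To our knowledge, it is the first exact convergence criterion for push-sum with links that vanish at different rates. The estimates for the mean chain are classical in nature and are collected in the appendix. The new ingredients are the reduced networks with a loss parameter and the corresponding estimates for the random products themselves.

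Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} poses the problem. The reduced networks are constructed in Section~\ref{sec:reduced} and related to the transport of mass in Section~\ref{sec:transport}. The convergence criterion is proved in Section~\ref{sec:conv}. Section~\ref{sec:rare} treats consensus times and examples, and Section~\ref{sec:concl} concludes.

\section{Mathematical Preliminaries}\label{sec:prelim}

Let $n\ge2$, $[n]=\{1,\dots,n\}$ and $\xi^+=\max\{\xi,0\}$. We write $A'$ for the transpose of $A$, $e_j$ for the $j$th unit vector, $\ones$ for the all-ones vector and $\|\cdot\|$ for the maximum norm. Times are positive integers, and the interval $[s,t]$ has length $t-s$. We repeatedly use the fact that a random variable $Z\in[0,1]$ with $\Ex Z\ge c$ satisfies $\Pr(Z\ge c/2)\ge c/2$.

\subsection{Graphs and exponents}
An \emph{exponent array} is a family $a=(a_{ij})_{i\ne j}$ with entries in $[0,\infty]$ such that the arcs $i\to j$ with $a_{ij}<\infty$ form a strongly connected graph on $[n]$. An infinite exponent stands for a link that is never present, so a power with exponent $-\infty$ is read as $0$, as is $\epsilon^\infty$. Let $\beta$ be the least number for which the arcs with $a_{ij}\le\beta$ form a strongly connected graph.

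\subsection{Products of random stochastic matrices}
For $i\ne j$, the link $i\to j$ is present at time $t$ with probability $p_{ij}(t)$, independently over all links and times. Self-loops are always present. If $\deg_i(t)$ is the out-degree of $i$, counting its loop, set $W_{ji}(t)=1/\deg_i(t)$ when $i\to j$ is present and $W_{ji}(t)=0$ otherwise. We work with the row-stochastic matrices
\[
\Phi(s,t)=\bigl(W(t-1)\cdots W(s)\bigr)',\qquad \Phi(s,s)=I.
\]
A \emph{trajectory} on $[s,t]$ is a sequence of nodes $(i_s,\dots,i_t)$, and its \emph{weight} is $\prod_{u=s}^{t-1}W_{i_{u+1}i_u}(u)$. Thus $\Phi_{ij}(s,t)$ is the total weight of the trajectories from $i$ to $j$, and
\begin{equation}\label{eq:super}
\Phi_{ij}(s,t)\ge\Phi_{il}(s,u)\Phi_{lj}(u,t),\qquad s\le u\le t.
\end{equation}
Products over intervals with disjoint interiors are independent. The \emph{mean chain} is the Markov chain $X_t$ with transition matrices $\Ex\Phi(s,t)$. For $i\ne j$,
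\begin{equation}\label{eq:onestep}
p_{ij}(t)/n\le\Ex\Phi_{ij}(t,t+1)\le p_{ij}(t).
\end{equation}

As in~\cite{RGLT}, the sequence $\{W(t)\}$ has the \emph{directed infinite flow property} if $\sum_t\sum_{i\in S,j\notin S}W_{ij}(t)=\infty$ for every nonempty proper subset $S$ of $[n]$. We call it \emph{ergodic} if, for each $s$, the differences between the rows of $\Phi(s,t)$ tend to zero as $t\to\infty$.

\section{Problem Statement}\label{sec:problem}

Push-sum started at time $s$ with data $x(s)\in\mathbb R^n$ is the iteration
\[
x(t+1)=W(t)x(t),\qquad y(t+1)=W(t)y(t),\qquad y(s)=\ones .
\]
Node $j$ estimates $\bar x=\frac1n\sum_i x_i(s)$ by $z_j(t)=x_j(t)/y_j(t)$. Put $\err(t)=\max_j|z_j(t)-\bar x|$. For $s\le u\le t$,
\begin{equation}\label{eq:Q}
z_j(t)=\sum_iQ_{ji}z_i(u),\qquad Q_{ji}=\frac{y_i(u)\Phi_{ij}(u,t)}{\sum_l y_l(u)\Phi_{lj}(u,t)},
\end{equation}
which gives the well-known fact that $\err(t)$ is non-increasing. We want to decide whether it tends to zero in the following setting.

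\begin{assumption}[Fading links]\label{as:fade}
For an exponent array $a$ and a constant $K\ge1$,
\[
K^{-1}t^{-a_{ij}}\le p_{ij}(t)\le Kt^{-a_{ij}}\qquad\text{for all }i\ne j\text{ and all }t.
\]
\end{assumption}

By the Borel--Cantelli lemmas, the directed infinite flow property then holds almost surely if $\beta\le1$ and fails almost surely otherwise. Most of our estimates concern one time scale at a time.

\begin{assumption}[Links at scale $T$]\label{as:frozen}
For an exponent array $a$, a constant $K\ge1$ and an integer $T$,
\[
K^{-1}T^{-a_{ij}}\le p_{ij}(t)\le KT^{-a_{ij}}\qquad\text{for all }i\ne j\text{ and all }t.
\]
\end{assumption}

On $[\lceil T/2\rceil,2T]$, a network satisfying Assumption~\ref{as:fade} agrees with one satisfying Assumption~\ref{as:frozen}, with a larger $K$ that does not depend on $T$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $a$, $K$ and auxiliary exponents, but never on $T$ or on the times involved. The symbol $\asymp$ means equality up to such constants. Statements under Assumption~\ref{as:frozen} are made for all $T$ larger than such a constant.

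\section{Reduced Networks}\label{sec:reduced}

We first delete the nodes one at a time, the fastest first. Let $V_1=[n]$ and $b^1=a$. At stage $k=1,\dots,n-1$ we have an array $b^k$ indexed by the ordered pairs of distinct nodes of a set $V_k$. Let $\Delta_k$ be its smallest entry and put $d^k_{ij}=b^k_{ij}-\Delta_k$. Choose a node whose row in $d^k$ contains a zero and give it the label $k$. Let $V_{k+1}=V_k\setminus\{k\}$ and
\[
b^{k+1}_{ij}=\min\{d^k_{ij},\ d^k_{ik}+d^k_{kj}\}.
\]
We keep this labeling from now on, so that $V_k=\{k,\dots,n\}$. The entry $b^k_{ij}$ is finite exactly when some path from $i$ to $j$ has finite exponents and all its interior nodes below $k$. In particular, each $\Delta_k$ is finite. Set
\[
h_0=0,\qquad h_k=\Delta_1+\dots+\Delta_k,\qquad h=h_{n-1},\qquad h_n=\infty .
\]
So far this is state reduction for Markov chains~\cite{GTH}, carried out on exponents.

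Next we introduce a loss parameter $\gamma\ge0$ and repeat the computation, \emph{keeping the labels and the numbers $\Delta_k$ fixed}:
\begin{equation}\label{eq:rec}
\begin{gathered}
b^1_{ij}(\gamma)=a_{ij}-\gamma,\qquad d^k_{ij}(\gamma)=\bigl(b^k_{ij}(\gamma)-\Delta_k\bigr)^+,\\
b^{k+1}_{ij}(\gamma)=\min\bigl\{d^k_{ij}(\gamma),\ d^k_{ik}(\gamma)+d^k_{kj}(\gamma)\bigr\}.
\end{gathered}
\end{equation}
At $\gamma=0$ we recover $b^k$ and $d^k$. The set of finite entries does not depend on $\gamma$, and these entries are continuous and non-increasing in $\gamma$. Induction on $k$ gives
\begin{equation}\label{eq:shift}
d^k_{ij}(\gamma)\le(d^k_{ij}-\gamma)^+ .
\end{equation}

\begin{definition}
For $1\le k\le n-1$, the \emph{reduced network} $\G_k(\gamma)$ has node set $V_k$ and an arc $i\to j$ whenever $d^k_{ij}(\gamma)=0$. Let $\gamma_k$ be the least $\gamma\ge0$ for which $\G_k(\gamma)$ is strongly connected. The \emph{consensus exponent} of $a$ is
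\[
\theta=\max_{1\le k\le n-1}(h_k+\gamma_k).
\]
\end{definition}

The numbers $\gamma_k$ exist by~\eqref{eq:shift} and continuity. Multiplying $a$ by a positive constant multiplies $\beta$, $h$ and $\theta$ by that constant. The condition $\theta\le1$ says that $h\le1$ and every $\G_k(1-h_k)$ is strongly connected, which can be checked in $O(n^4)$ arithmetic operations. It will follow from Theorem~\ref{thm:main} and scaling that $\theta$ does not depend on how ties are broken.

\begin{lemma}\label{lem:comb}
The following statements hold:
\begin{enumerate}[(i)]
\item $h_1+\gamma_1=\beta$;
\item for $k\le n-2$ we have $\gamma_{k+1}\le\gamma_k$, and $\gamma_k=0$ implies $\Delta_{k+1}=0$;
\item $\max\{\beta,h\}\le\theta\le\beta+h$;
\item if $a_{ij}=a_{ji}$ for all $i\ne j$, then $\theta=\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) holds because $\beta\ge h_1$, and $d^1_{ij}(\gamma)=0$ means $a_{ij}\le h_1+\gamma$. If the zeros of $d^k(\gamma)$ form a strongly connected graph, then so do those of $b^{k+1}(\gamma)$, since a passage through $k$ can be replaced by one arc. This proves (ii), and (iii) follows from (i) and (ii).

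For (iv), note that all the arrays are symmetric. We claim that the pairs with $d^k_{ij}\le\beta-h_k$ form a connected graph on $V_k$. This is true for $k=1$. Given the claim for $k\le n-2$, choose $l>k$ with $d^k_{kl}=0$. Then $b^{k+1}_{il}\le d^k_{ik}$ for $i\in V_{k+1}\setminus\{l\}$, so merging $k$ into $l$ proves the claim for $k+1$. The claim and~\eqref{eq:shift} give $\gamma_k\le\beta-h_k$ for all $k$.
\end{proof}

\section{Transport of Mass}\label{sec:transport}

Assumption~\ref{as:frozen} is in force throughout this section. We show that node $k$ keeps a fraction $\exp(-O(T^\gamma))$ of its mass for $T^{h_k+\gamma}$ steps, and that $T^{-d^k_{ij}(\gamma)}$ measures the chance of moving such a fraction from $i$ to $j$, through the deleted nodes, in that time.

\begin{proposition}[Retention]\label{prop:hold}
There is $\kappa>0$ such that, for all $l\in[n]$ and $s\le t$,
\[
\Ex\bigl[\Phi_{ll}(s,t)^{-\kappa}\bigr]\le\exp\bigl(C+C(t-s)T^{-h_l}\bigr).
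\]
\end{proposition}
\begin{proof}
Let $H_k$ be the assertion that, for some $\kappa>0$, the bound holds for all $l\ge k$ with $h_k$ in place of $h_l$. Since $\Ex[\Phi_{ll}(u,u+1)^{-1}]=\Ex\deg_l(u)\le1+CT^{-h_1}$, assertion $H_1$ follows from~\eqref{eq:super}. Assume $H_k$, where $k\le n-1$. In proving $H_{k+1}$ we may suppose that $h_{k+1}>h_k$. Fix $l>k$.

\emph{Step 1: the basin of $l$.} Let $D$ consist of $l$ and of the nodes $i\le k$ for which there is a sequence $i=i_0<\dots<i_{r-1}\le k<i_r=l$ with $d^{i_m}_{i_mi_{m+1}}=0$ for all $m<r$. Apply Lemma~\ref{lem:mean}(ii) each time the label of the mean chain reaches a new maximum. The chain enters $V_{k+1}$ at $l$ with probability at least $c$ if it starts in $D$, and with probability $O(T^{-c})$ otherwise. In particular, the probability of leaving $D$ and only then entering $V_{k+1}$, at $l$, is $O(T^{-c})$. Let $L=\lceil C_0T^{h_k}\rceil$ with $C_0$ large. By Lemma~\ref{lem:mean}(iii) and Markov's inequality, from any node of $D$ the chain reaches $l$ within $L$ steps, without leaving $D$, with probability at least $c$. By $H_k$ and Jensen's inequality, $\Ex\Phi_{ll}(u,v)\ge c$ when $0\le v-u\le L$. Hence there is $c_1>0$ with
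\begin{equation}\label{eq:land}
\Ex\Phi_{il}(u,u+L)\ge c_1\qquad\text{for all }i\in D\text{ and all }u.
\end{equation}

Suppose $k\le n-2$. An excursion from $l$ that leaves $D$ has conditional probability at least $1/2$ of reaching $V_{k+1}\setminus\{l\}$ before returning to $l$. By Lemma~\ref{lem:mean}(i), a visit to $l$ therefore starts an excursion leaving $D$ with probability at most $CT^{-h_{k+1}}$. With $L'=\lfloor c_0T^{h_{k+1}}\rfloor$ and $c_0$ small, the chain started at $l$ stays in $D$ for $L'$ steps with probability at least $1/2$. If $k=n-1$, then $D=[n]$ and we put $L'=\infty$. Let $\Phi^D$ count only the trajectories contained in $D$. In both cases there is $c_2>0$ with
\begin{equation}\label{eq:stay}
\Ex[\Phi^D(u,v)\ones]_i\ge c_2\qquad\text{for all }i\in D\text{ and }0\le v-u\le L'.
\end{equation}

\emph{Step 2: the mass that stays in the basin.} Fix $s\le t$ with $t-s\le L'$. Define
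\[
\mu_u=e_l'\Phi^D(s,u)\ones,\qquad \pi_u=e_l'\Phi^D(s,u)/\mu_u,\qquad r_u=1-\mu_{u+1}/\mu_u .
\]
The self-loops give $0\le r_u\le1-1/n$, so $-\ln\mu_t\le n\sum_{u=s}^{t-1}r_u$. Iterating the identity $\pi_{u+1}=\pi_u\Phi^D(u,u+1)+r_u\pi_{u+1}$ from any time $v\ge s$ gives
\[
1=\pi_t\ones\ge\sum_{u=v}^{t-1}r_u\pi_{u+1}\Phi^D(u+1,t)\ones .
\]
The vector $r_u\pi_{u+1}$ is determined by the links up to time $u$, while $\Phi^D(u+1,t)$ depends only on later links. By~\eqref{eq:stay}, the conditional expectation of $\sum_{u=v}^{t-1}r_u$ given the links before $v$ is at most $1/c_2$.

We now use Khas'minskii's argument~\cite{Kh}. Stop each time the sum has grown by at least $2/c_2$ since the previous stop. Each further stop occurs with conditional probability at most $1/2$, and the overshoot is at most $1$. Consequently
\begin{equation}\label{eq:mu}
\Pr(-\ln\mu_t>Cm)\le2^{-m}\qquad\text{for all integers }m\ge1.
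\end{equation}

\emph{Step 3: returning the mass to $l$.} We claim that
\begin{equation}\label{eq:tail}
\Pr(-\ln\Phi_{ll}(s,t)>Cm)\le3e^{-cm}\qquad\text{for all integers }m\ge1.
\end{equation}
If $t-s\le mL$, this follows from $H_k$ and Markov's inequality. Otherwise let $t_j=t-jL$ for $0\le j\le m$, and call block $j\ge1$ successful if $[\pi_{t_j}\Phi(t_j,t_{j-1})]_l\ge c_1/2$. By~\eqref{eq:land}, each block succeeds with probability at least $c_1/2$ given the earlier links. Thus all $m$ blocks fail with probability at most $(1-c_1/2)^m$. If one succeeds, then
\[
\Phi_{ll}(s,t)\ge\frac{c_1}{2}\,\mu_t\prod_{j=1}^m\Phi_{ll}(t_j,t_{j-1}).
\]
By $H_k$, independence and Markov's inequality, the last product is at least $e^{-Cm}$ except with probability $e^{-m}$. Together with~\eqref{eq:mu}, this proves~\eqref{eq:tail}.

For a sufficiently small $\kappa$, we conclude that $\Ex[\Phi_{ll}(s,t)^{-\kappa}]\le C$ whenever $t-s\le L'$. Cutting a longer interval into pieces of length at most $L'$ and using~\eqref{eq:super} proves $H_{k+1}$.
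\end{proof}

\begin{proposition}[Passage]\label{prop:pass}
Fix $\gamma\ge0$ and $\delta\in(0,1)$. Put $g=1+\delta T^\gamma$ and $L_k=2^k\lceil\delta T^{h_k+\gamma}\rceil$. For $k\le n-1$, distinct $i,j\in V_k$ and all $s$,
\[
\Pr\bigl(\Phi_{ij}(s,s+L_k)\ge e^{-Cg}\bigr)\ge c_\delta\,T^{-d^k_{ij}(\gamma)},
\]
where $c_\delta>0$ may depend on $\delta$, but $C$ does not.
\end{proposition}
\begin{proof}
We first show how to combine repeated attempts. Suppose that $1\le\ell\le L_k$ and that, on every interval of length $\ell$, the event $\Phi_{ij}\ge e^{-Cg}$ has probability at least $\rho>0$. Place $\lfloor L_k/\ell\rfloor$ consecutive such intervals in $[s,s+L_k]$. Let $B_m$ be the corresponding events and $\sigma=\sum_m\Pr(B_m)$. Let $E_m$ be the event that $B_m$ occurs, that $\Phi_{ii}\ge e^{-C'g}$ from time $s$ to the start of the $m$th interval, and that $\Phi_{jj}\ge e^{-C'g}$ from its end to time $s+L_k$.

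We have $h_i,h_j\ge h_k$ and $L_kT^{-h_k}\le2^ng$. Proposition~\ref{prop:hold} and independence therefore give $\Pr(E_m)\ge\Pr(B_m)/4$ for a suitable $C'$ independent of $\delta$. The number $Z$ of events $E_m$ that occur satisfies $\Ex Z\ge\sigma/4$ and $\Ex Z^2\le\sigma+\sigma^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:stretch}
\Pr\bigl(\Phi_{ij}(s,s+L_k)\ge e^{-(C+2C')g}\bigr)\ge\frac{\sigma}{16(1+\sigma)}\ge\frac1{32}\min\{1,\rho\lfloor L_k/\ell\rfloor\}.
\end{equation}

We now argue by induction, ignoring infinite exponents, for which there is nothing to prove. For $k=1$, apply~\eqref{eq:stretch} with $\ell=1$ and $\rho=K^{-1}T^{-a_{ij}}$. To pass from $k$ to $k+1$, the induction hypothesis and~\eqref{eq:super} offer two choices:
\[
\ell=L_k,\quad\rho=c_\delta T^{-d^k_{ij}(\gamma)},\qquad\text{or}\qquad
\ell=2L_k,\quad\rho=c_\delta^2T^{-d^k_{ik}(\gamma)-d^k_{kj}(\gamma)}.
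\]
In both cases $\ell\le L_{k+1}$ and $\lfloor L_{k+1}/\ell\rfloor\ge\delta T^{\Delta_{k+1}}/4$. Applying~\eqref{eq:stretch} at stage $k+1$ with the choice that attains the minimum in~\eqref{eq:rec} completes the proof.
\end{proof}

For the opposite estimate, let $\Psi^k_{ij}(s,t)$, $s<t$, be the total weight of the trajectories on $[s,t]$ from $i$ to $j$ whose interior positions are all below $k$. Let $S_k(s,t)$ be the total weight of all trajectories on $[s,t]$ contained in $\{1,\dots,k\}$.

\begin{proposition}[Obstruction]\label{prop:barrier}
Fix $0<\eta<\gamma$, $k\le n-1$ and $\lambda\ge h_{k-1}$. For distinct $i,j\in V_k$ and every interval $I$ of length at most $2\lceil T^{\lambda+\gamma}\rceil$,
\[
\Pr\bigl(\Psi^k_{ij}(s,t)>e^{-T^\eta}\text{ for some }s<t\text{ in }I\bigr)\le C\,T^{\lambda-h_{k-1}-b^k_{ij}(\gamma)}.
\]
\end{proposition}
\begin{proof}
We prove the bound with the smaller threshold $\xi_k=\exp(-(n-k)T^\eta)$, and write $A^k_{ij}(I)$ for the resulting event. If $b^k_{ij}(\gamma)=\infty$, this event has probability zero. For $k=1$ it requires the link $i\to j$ to appear during $I$, and a union bound suffices.

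Assume the result for some $k\le n-2$, and put $L=\lceil T^{h_k+\gamma}\rceil$. Taking $\lambda=h_k$, and using that probabilities are at most $1$, we obtain
\begin{equation}\label{eq:window}
\Pr(A^k_{ij}(J))\le CT^{-d^k_{ij}(\gamma)}\qquad\text{for every interval $J$ of length }2L.
\end{equation}
Now let $i,j>k$ and $\lambda\ge h_k$, and let $I$ be as in the statement. If $t-s>L$, then $\Psi^{k+1}_{ij}(s,t)\le S_k(s+1,t-1)$. By Lemma~\ref{lem:mean}(iv), Markov's inequality and a union bound, the probability that this exceeds $\xi_{k+1}$ for some such pair in $I$ is at most $\exp(-cT^\gamma)$.

Every remaining pair $s<t$ lies in one of at most $CT^{\lambda-h_k}$ intervals $J$ of length $2L$. Splitting a trajectory at its first and last visits to $k$ gives
\[
\Psi^{k+1}_{ij}(s,t)\le\Psi^k_{ij}(s,t)+\sum_{s<u\le v<t}\Psi^k_{ik}(s,u)\Psi^k_{kj}(v,t).
\]
All factors are at most $1$, and $\xi_{k+1}\ge(1+L^2)\xi_k$. So if the left side exceeds $\xi_{k+1}$, then either $A^k_{ij}(J)$ occurs, or there are times $s<u\le v<t$ in $J$ with $\Psi^k_{ik}(s,u)>\xi_k$ and $\Psi^k_{kj}(v,t)>\xi_k$.

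To bound the second event, condition on the earliest $u$ for which the first inequality holds for some $s$ in $J$. This time is determined by the links before it, whereas the second inequality involves only links from that time on. The event therefore has probability at most $\Pr(A^k_{ik}(J))\Pr(A^k_{kj}(J))$. Summing over $J$ and using~\eqref{eq:window} and~\eqref{eq:rec}, we get
\[
\Pr(A^{k+1}_{ij}(I))\le CT^{\lambda-h_k-b^{k+1}_{ij}(\gamma)}+\exp(-cT^\gamma).
\]
When $b^{k+1}_{ij}(\gamma)$ is finite, the first term absorbs the second.
\end{proof}

\section{Convergence of Push-Sum}\label{sec:conv}

The consensus exponent decides the problem of Section~\ref{sec:problem}.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:fade} holds.
\begin{enumerate}[(i)]
\item If $\theta\le1$, then almost surely $\err(t)\to0$ for every starting time and all initial data.
\item If $\theta>1$, there are a node $j$ and a nonzero vector $v\in\{0,1\}^n$, depending only on $a$, such that for all large $s$, push-sum started from $x(s)=v$ satisfies
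\[
\Pr\Bigl(\sup_{t\ge s}z_j(t)\le\exp(-s^c)\Bigr)\ge1-Cs^{-c},
\]
although $\bar x\ge1/n$. If also $p_{il}(t)<1$ for all $i\ne l$ and all $t$, then push-sum started from $x(1)=v$ fails to converge to $\bar x$ with positive probability.
\end{enumerate}
\end{theorem}

Three lemmas prepare part (i). In all three, Assumption~\ref{as:frozen} holds, $M=\lfloor T/n^2\rfloor$ and $t>T$. The first uses coalescing random walks, a standard device for voter and averaging models; see~\cite{PVFT} for a related use.

\begin{lemma}\label{lem:merge}
If $h\le1$, then $\Pr\bigl(\min_i\Phi_{in}(s,s+M)\ge c\bigr)\ge c$ for all $s$.
\end{lemma}
\begin{proof}
Each $i<n$ has some $j>i$ with $d^i_{ij}=0$. Follow such arcs to $n$, applying Proposition~\ref{prop:pass} with $\gamma=0$ and a small fixed $\delta$, so that the total duration is at most $\lfloor M/n\rfloor$. For the remaining time apply Proposition~\ref{prop:hold} at node $n$. This shows that $\Ex\Phi_{in}(u,v)\ge c$ for all $i$ whenever $v-u\ge\lfloor M/n\rfloor$.

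Given the links, let each node at each time choose one of its out-neighbors uniformly and independently. Start a walker at every node at time $s$, and let the walkers follow these choices. Without conditioning on the links, the choices are still independent over nodes and times. Two walkers therefore move as independent mean chains until they meet, and together afterwards. In $\lfloor M/n\rfloor$ steps they meet with probability at least $c^2$. Using $n-1$ such blocks to merge the walkers and the remaining time to bring them to $n$, we see that all are at $n$ at time $s+M$ with probability at least $c^{2n-1}$. Given the links, this event has probability at most $\min_i\Phi_{in}(s,s+M)$. The expectation of this minimum is thus at least $c^{2n-1}$.
\end{proof}

For a nonzero vector $v\ge0$, consider the backward iteration $f(s)=\Phi(s,t)v$, $s\le t$. As $s$ decreases, $\|f(s)\|$ cannot increase and $\min_if_i(s)$ cannot decrease. We say that node $k$ \emph{leads} at time $s$ if $f_k(s)\ge\|f(s)\|/2$.

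\begin{lemma}\label{lem:climb}
Let $\theta\le1$. There is $c_*\in(0,1/2]$, independent of $v$, with the following property. If a node $k<n$ leads at time $t$, then with probability at least $c_*$ there is a time $s\in[t-M,t]$ at which either a node of $V_{k+1}$ leads or $f_n(s)\ge c_*\|f(s)\|$.
\end{lemma}
\begin{proof}
Put $\gamma=1-h_k\ge\gamma_k$. The graph $\G_k(\gamma)$ contains a simple path from $n$ to $k$. For small $\delta$, the passages supplied by Proposition~\ref{prop:pass} along this path take at most $M$ steps in total. Precede them by retention at $n$. With probability at least $c_\delta$ we obtain
\begin{equation}\label{eq:lower}
f_n(t-M)\ge\Phi_{nk}(t-M,t)v_k\ge\tfrac12\exp\bigl(-C_1(1+\delta T^\gamma)\bigr)\|v\|,
\end{equation}
where $C_1$ does not depend on $\delta$. If $\gamma=0$, this proves the lemma, because $\|v\|\ge\|f(t-M)\|$.

Let $\gamma>0$. By Lemma~\ref{lem:mean}(iv), we can choose $L=\lceil CT^{h_k}\rceil$ with $\Ex S_k(u,u+L)\le1/2$ for all $u$. Suppose that no node of $V_{k+1}$ leads during $[t-M,t]$, and let $[u,u+L]$ be contained in this interval. Stop each trajectory from $i$ at its first visit to $V_{k+1}$, or at time $u+L$ if there is none. Then $f_i(u)$ is the weighted average of $f$ at the stopping points. The value at a stopping point in $V_{k+1}$ is at most $\|f(u+L)\|/2$, so
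\[
\|f(u)\|\le\frac{1+S_k(u,u+L)}2\,\|f(u+L)\|.
\]
Let $Y$ be the product of these factors over $\lfloor M/L\rfloor$ consecutive blocks. Under our supposition, $\|f(t-M)\|\le Y\|v\|$. Unconditionally, $\Ex Y\le(3/4)^{\lfloor M/L\rfloor}\le\exp(-2c_3T^\gamma)$ for some $c_3>0$, and hence $Y\le\exp(-c_3T^\gamma)$ with probability $1-o(1)$. Fix a small $\delta\le c_3/(2C_1)$. With probability at least $c_\delta-o(1)$, this bound on $Y$ and~\eqref{eq:lower} both hold. For large $T$ they contradict the supposition.
\end{proof}

\begin{lemma}\label{lem:harnack}
If $\theta\le1$, then with probability at least $c$,
\begin{equation}\label{eq:harnack}
\min_i\Phi_{ij}(t-T,t)\ge c\max_i\Phi_{ij}(t-T,t)\qquad\text{for all }j\in[n].
\end{equation}
\end{lemma}
\begin{proof}
Fix a nonzero $v\ge0$. Some node leads at time $t$. If it is not $n$, apply Lemma~\ref{lem:climb} and move to the latest time $s$ at which its conclusion holds. This time is determined by the links from $s$ on, so the earlier links are still independent with their original laws. We can repeat the argument with $f(s)$ in place of $v$. After at most $n-1$ applications we find, with probability at least $c$, a time $s\ge t-(n-1)M$ with $f_n(s)\ge c_*\|f(s)\|$. Lemma~\ref{lem:merge} on $[s-M,s]$ then gives, with conditional probability at least $c$,
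\[
\min_if_i(s-M)\ge cf_n(s)\ge cc_*\|f(s-M)\|.
\]
This comparison between the smallest and largest entries persists at all earlier times. Thus, uniformly in $v$, with probability at least $c$ the entries of $\Phi(t-nM,t)v$ agree within a constant factor.

Apply this conclusion on $n$ successive intervals of length $nM$, going backward. On the $j$th interval use the vector $\Phi(t-(j-1)nM,t)e_j$, conditioning on the later links. Since $n^2M\le T$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with (i). On the event~\eqref{eq:harnack}, the coefficients in~\eqref{eq:Q} with $u=t-T$ satisfy $Q_{ji}\ge cy_i(u)/n$. Since $\sum_iy_i(u)=n$ and $\sum_iy_i(u)(z_i(u)-\bar x)=0$, we can subtract $cy_i(u)/n$ from each coefficient to obtain
\begin{equation}\label{eq:contract}
\err(t)\le(1-c)\err(t-T).
\end{equation}
Apply Lemma~\ref{lem:harnack} on the intervals $[2^m,2^{m+1}]$ for large $m$. The resulting events are independent and have probabilities bounded away from zero, so infinitely many occur almost surely. They do not depend on the starting time or the data. This proves (i).

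We turn to (ii).

\emph{Step 1: choosing a cut.} Let $k$ be the smallest index with $h_k+\gamma_k>1$, and put $\lambda=\min\{1,h_k\}$. If $k\ge2$, then minimality and Lemma~\ref{lem:comb}(ii) give first $\Delta_k>0$ and then $\gamma_{k-1}>0$. Hence $h_{k-1}<\lambda$ in that case.

There is a partition of $V_k$ into nonempty sets $R$ and $U$ such that
\begin{equation}\label{eq:cut}
b^k_{ij}(1-\lambda)>\lambda-h_{k-1}\qquad\text{for all }i\in R,\ j\in U.
\end{equation}
Indeed, if $h_k\le1$, then $\G_k(1-h_k)$ is not strongly connected, and we take a nonempty proper subset $U$ that no arc enters. If $h_k>1$, any partition works, because $b^k_{ij}(0)\ge\Delta_k>1-h_{k-1}$.

By continuity, we can choose $1-\lambda<\zeta<\eta<\gamma$ so that~\eqref{eq:cut} holds with $b^k_{ij}(\gamma)$ on the left, and so that $\gamma<1-h_{k-1}$ if $k\ge2$.

\emph{Step 2: estimates on each scale.} For $T\in\{s,2s,4s,\dots\}$, consider the following statements:
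\begin{enumerate}[(a)]
\item $\Psi^k_{ij}(u,t)\le e^{-T^\eta}$ for all $i\in R$, $j\in U$ and $\lceil T/2\rceil\le u<t\le2T$;
\item if $k\ge2$, then $S_{k-1}(\lceil T/2\rceil,T-1)\le e^{-T^\eta}$;
\item $\Phi_{jj}(T,t)\ge e^{-T^\zeta}$ for all $j\in U$ and $T\le t\le2T$.
\end{enumerate}
Each fails with probability at most $CT^{-c}$. For (a), this is Proposition~\ref{prop:barrier}, which applies because $\lambda+\gamma>1$. For (b), use Lemma~\ref{lem:mean}(iv), Markov's inequality and $\eta<1-h_{k-1}$. For (c), use Proposition~\ref{prop:hold}, Markov's inequality and a union bound, noting that $1-h_j\le1-\lambda<\zeta$. With probability at least $1-Cs^{-c}$, all three statements hold on every scale. We work on this event.

\emph{Step 3: comparing inflow with weight.} Let $x(s)$ be the indicator vector of $R$. For $l\in U$, let $F_l(t)$ be the total weight of the trajectories on $[s,t]$ that start in $R$ and first enter $U$ at time $t$, at node $l$. Let $t\in[T,2T]$. The bound in (a) also holds for $u<\lceil T/2\rceil$: the quantity vanishes if $k=1$, and is bounded by the one in (b) otherwise. Splitting at the last visit to $R$ gives
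\[
F_l(t)\le n\sum_{i\in R}\sum_{u=s}^{t-1}\Psi^k_{il}(u,t)\le CTe^{-T^\eta}.
\]
Applying (c) on the current scale and all earlier ones gives $y_l(t)\ge\Phi_{ll}(s,t)\ge e^{-CT^\zeta}$.

For $j\in U$ and any $t\ge s$, we have $x_j(t)=\sum_{u=s+1}^t\sum_{l\in U}F_l(u)\Phi_{lj}(u,t)$, while $y_j(t)\ge y_l(u)\Phi_{lj}(u,t)$ for each $l$ and $u$. Therefore, for large $s$,
\[
z_j(t)\le\sum_{u>s}\sum_{l\in U}\frac{F_l(u)}{y_l(u)}\le\sum_{T\in\{s,2s,\dots\}}CT^2\exp(CT^\zeta-T^\eta)\le\exp(-s^\eta/2).
\]
This proves the stated bound. Finally, if all the probabilities $p_{il}(t)$ with $i\ne l$ are below $1$, then with positive probability only self-loops are present before time $s$. This event is independent of the later links, and on it the runs started at times $1$ and $s$ coincide.
\end{proof}

\begin{corollary}\label{cor:sym}
Under Assumption~\ref{as:fade} with $a_{ij}=a_{ji}$ for all $i\ne j$, push-sum converges almost surely for all starting times and data if and only if the directed infinite flow property holds almost surely.
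\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main} with Lemma~\ref{lem:comb}(iv).
\end{proof}

In this corollary the two directions of a link remain independent, and their probabilities need only have the same order. Ergodicity and the mean dynamics require less than $\theta\le1$ in general.

\begin{proposition}\label{prop:erg}
Under Assumption~\ref{as:fade}, if $h\le1$, then $\{W(t)\}$ is ergodic almost surely. If $h<1$, then also $\Ex x_j(t)/\Ex y_j(t)\to\bar x$ for every $j$, every starting time and all data.
\end{proposition}
\begin{proof}
A row-stochastic matrix with a column bounded below by $c$ contracts the $\ell^1$ norm of zero-sum row vectors by the factor $1-c$. By Lemma~\ref{lem:merge}, almost surely infinitely many dyadic intervals contain such a product. This proves ergodicity.

If $h<\nu<1$, then on $[T,2T]$ the links are at scale $\lceil T^\nu\rceil$ with exponent array $a/\nu$. Lemma~\ref{lem:merge} supplies at least $cT^{1-\nu}$ contractions of the mean dynamics there. Thus $\|\Ex x(t)-\bar x\Ex y(t)\|=O(\exp(-ct^{1-\nu}))$. Following a path to $j$ from a node with $\Ex y_i(t-n)\ge1$ gives $\Ex y_j(t)\ge ct^{-C}$, and the claim follows.
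\end{proof}

\section{Rare Links and Examples}\label{sec:rare}

The consensus exponent also describes networks whose link probabilities are small but do not fade. These satisfy the assumptions of~\cite[Theorem~2]{RGLT} with $B=1$. The rate guaranteed there is exponentially small in a power of the reciprocal of the least nonzero link probability. The next theorem shows that the consensus time is in fact $\epsilon^{-\theta+o(1)}$.

\begin{theorem}\label{thm:rare}
Suppose that $\theta>0$ and $K^{-1}\epsilon^{a_{ij}}\le p_{ij}(t)\le K\epsilon^{a_{ij}}$ for all $i\ne j$ and all $t$. Start push-sum at time $s$.
\begin{enumerate}[(i)]
\item There is $c>0$ such that, for all small $\epsilon$, all data and all $t\ge0$,
\[
\Ex\err(s+t)\le2\exp(-c\epsilon^\theta t)\err(s).
\]
\item For every $0<\nu<\theta$, there are a node $j$ and nonzero data $x(s)\in\{0,1\}^n$ such that $\max_{0\le t\le\epsilon^{-\nu}}z_j(s+t)\to0$ in probability as $\epsilon\to0$.
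\end{enumerate}
\end{theorem}
\begin{proof}
For (i), the links are at scale $T=\lceil\epsilon^{-\theta}\rceil$ with the array $a/\theta$, whose consensus exponent is $1$. By Lemma~\ref{lem:harnack} and~\eqref{eq:contract}, each block of $T$ steps multiplies the expected error by at most a constant smaller than $1$.

For (ii), put $T=\lceil\epsilon^{-\nu}\rceil$ and shift the starting time to $T$. On $[T,2T]$, the network agrees with one satisfying Assumption~\ref{as:fade} for the array $a/\nu$ and a constant independent of $\epsilon$. This array has consensus exponent larger than $1$, so Theorem~\ref{thm:main}(ii) applies.
\end{proof}

We finish with a family that separates the conditions considered above. Let $n\ge3$ and $\alpha>0$. Give exponent $\alpha$ to the links of the ring
\[
n\to1\to2\to\dots\to n-1\to n,
\]
exponent $0$ to the \emph{return links} $i\to n$ for $1\le i\le n-2$, and exponent $\infty$ to all other links.

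\begin{corollary}\label{cor:ring}
For this network $\beta=h=\alpha$ and $\theta=\alpha(2n-3)/(n-1)$. Under Assumption~\ref{as:fade}, push-sum converges almost surely for all starting times and data if and only if
\[
\alpha\le\alpha_n:=\frac{n-1}{2n-3}.
\]
Moreover:
\begin{enumerate}[(i)]
\item for $\alpha_n<\alpha<1$, the network almost surely has directed infinite flow and is ergodic, and its mean dynamics converges to the average;
\item for $\alpha_n<\alpha\le1$, deleting the return links restores almost sure convergence;
\item for $1/(n-1)<\alpha\le\alpha_n$, push-sum converges although $y_{n-1}(t)\to0$ almost surely.
\end{enumerate}
\end{corollary}
\begin{proof}
Clearly $\beta=\alpha$. The nodes $1,\dots,n-2$ can be deleted in this order, with $\Delta_k=0$ and $\gamma_k\le\alpha$. The last two nodes then have
\[
b^{n-1}_{n,n-1}(\gamma)=(n-1)(\alpha-\gamma)^+,\qquad b^{n-1}_{n-1,n}(\gamma)=(\alpha-\gamma)^+ .
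\]
Thus $h=\Delta_{n-1}=\alpha$ and $\gamma_{n-1}=\alpha(n-2)/(n-1)$, which gives $\theta$. Theorem~\ref{thm:main} gives the threshold, and Proposition~\ref{prop:erg} gives (i). For the bare ring, $h_1=\alpha$ and $\gamma_1=0$, so $\theta=\alpha$ by Lemma~\ref{lem:comb}(ii). This proves (ii).

For (iii), write $y_0=y_n\le n$. For $1\le i\le n-2$,
\[
\Ex y_i(t+1)\le(1-c)\Ex y_i(t)+Ct^{-\alpha}\Ex y_{i-1}(t),
\]
so $\Ex y_i(t)=O(t^{-i\alpha})$. The expected weight sent to node $n-1$ at time $t$ is $O(t^{-(n-1)\alpha})$, which is summable. Almost surely this node receives a finite total weight and gives away half of its weight infinitely often. Its weight therefore tends to zero.
\end{proof}

The case $n=3$ is the example of the introduction. Part (ii) shows that adding reliable links can destroy convergence, and part (iii) shows that the hypothesis on the auxiliary weights in~\cite[Proposition~4]{RGLT} is not necessary. If the ring links have a constant probability $\epsilon$, the rows of $\Phi$ merge in time $O(\epsilon^{-1})$ by Lemma~\ref{lem:merge}, whereas push-sum needs time $\epsilon^{-2+1/(n-1)+o(1)}$ by Theorem~\ref{thm:rare}. Letting $n$ grow also shows that the factor $2$ in the bound $\theta\le2\max\{\beta,h\}$, which follows from Lemma~\ref{lem:comb}(iii), is best possible.

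\section{Conclusion}\label{sec:concl}

For independent links with power-law probabilities, one computable exponent determines whether push-sum converges and how its consensus time scales. The directed infinite flow property is the first of $n-1$ connectivity conditions, and it is the only one needed when the exponents are symmetric. We have not tracked the dependence of the constants on $n$. Other questions left open are the effect of logarithmic corrections to the link probabilities at $\theta=1$, and the form of the criterion for dependent links.

\section{Appendix}

Order-of-magnitude estimates of the following kind for non-stationary chains go back to Tsitsiklis~\cite{T}. We include a proof in the form needed here.

\begin{lemmaA}\label{lem:mean}
Under Assumption~\ref{as:frozen}, the following hold for $1\le k\le n-1$, uniformly in the starting time.
\begin{enumerate}[(i)]
\item For distinct $i,j\in V_k$, let $q^k_{ij}(t)$ be the probability, given $X_t=i$, that the first position of the mean chain in $V_k$ strictly after time $t$ is $j$. Then $q^k_{ij}(t)\asymp T^{-h_k-d^k_{ij}}$.
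\item Started at $k$, the chain enters $V_{k+1}$ at $j$ with probability $\asymp T^{-d^k_{kj}}$, and its expected number of visits to $k$ before doing so is $\asymp T^{h_k}$.
\item From any node, the expected time to reach $V_{k+1}$ is at most $CT^{h_k}$.
\item $\Ex S_k(s,t)\le C\exp\bigl(-c(t-s)T^{-h_k}\bigr)$.
\end{enumerate}
\end{lemmaA}
\begin{proof}
For fixed $T$, the transition probabilities along a strongly connected graph are bounded below, so all hitting times have finite expectation. For $k=1$, part (i) is~\eqref{eq:onestep}. Assume (i) for $k$. Start the chain at $k$, let $\tau$ be its hitting time of $V_{k+1}$, and let $N$ be the expected number of visits to $k$ before $\tau$. Decomposing according to the last such visit gives
\[
\Pr(X_\tau=j)=\sum_u\Pr(X_u=k,\ u<\tau)\,q^k_{kj}(u)\asymp NT^{-h_k-d^k_{kj}}.
\]
Sum over $j>k$. Since $\min_jd^k_{kj}=0$, we find $N\asymp T^{h_k}$, and (ii) follows. For distinct $i,j>k$, the chain reaches $j$ either without visiting $k$ or after visiting it. Hence
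\[
q^{k+1}_{ij}(t)\asymp T^{-h_k-d^k_{ij}}+T^{-h_k-d^k_{ik}-d^k_{kj}}\asymp T^{-h_{k+1}-d^{k+1}_{ij}},
\]
which is (i) for $k+1$.

For (iii), let $N_j$, $j\le k$, be the expected number of visits to $j$ before the chain reaches $V_{k+1}$. Group these visits into runs separated by visits to $V_{j+1}$. By (ii), each run has conditional expected size at most $CT^{h_j}$. Every run except possibly the first follows a visit to some $i\in\{j+1,\dots,k\}$ whose next position in $V_j$ is $j$. By (i), this has probability at most $CT^{-h_j}$ per visit to $i$. Therefore
\[
N_j\le CT^{h_j}+C\sum_{i=j+1}^kN_i .
\]
Downward induction on $j$ gives $N_j\le CT^{h_k}$, proving (iii).

By (iii) and Markov's inequality, in each block of $\lceil CT^{h_k}\rceil$ steps the chain avoids $V_{k+1}$ with conditional probability at most $1/2$. Since $\Ex S_k(s,t)$ is the sum, over starting nodes, of the probabilities of avoiding $V_{k+1}$ during $[s,t]$, part (iv) follows.
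\end{proof}

\end{document}
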